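\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\mset}[1]{\{\!\!\{ #1 \}\!\!\}}
\newcommand{\rk}{\mathord{\succsim}}

\title{The price of consistency in social ranking:\\ ties, unanimity, and the Borda rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social ranking solution ranks individuals from a ranking of their coalitions. The Borda solution of Suzuki, Moretti, and Ruell\'e is consistent under class-by-class merging of rankings. It also prefers, of two individuals who belong to equally many coalitions, the one who is fewer swaps away from unanimous support, provided that no coalitions are tied. We determine how much of the second property a consistent solution can retain when ties are allowed. The error of a solution is the worst-case excess in swaps of one such individual over another who is ranked no higher, as a fraction of the trivial bound $N^2/4$ for $N$ coalitions. With $l\geq3$ equivalence classes, the least error of a consistent solution is exactly $16^{-1/(l-1)}$ for odd $l$ and an explicit algebraic number for even $l$. It tends to $1$ as $l$ grows. The optimum is attained by scores that are geometric from both ends of the ranking, and on these comparisons every optimal solution that is neutral and consistent agrees with them up to tie-breaking. The Borda solution has error $\left(\frac{l-2}{l-1}\right)^2$, which is optimal for three classes and for no larger number. We also find the limit of the least error, for many individuals, when the error is measured only on rankings that list every coalition once.
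\end{abstract}

\section{Introduction}
Researchers, athletes, and other agents are often observed only through the teams in which they work. The \textit{social ranking problem} \citep{Moretti2015,Moretti2017} asks how to rank individuals when only an ordinal ranking of their coalitions is available. Well-known social ranking solutions (SRSs) include the lexicographic excellence solution \citep{Bernardi2019} and the ordinal Banzhaf index \citep{Khani2019}. A recent line of work studies \textit{consistency}, the requirement that a judgment shared by two coalitional rankings survive their merger \citep{SuzukiHorita2024,SAM2026,Suzuki2026}.

In voting, the Borda rule is consistent \citep{Young1974}, and it selects the alternatives that are fewest swaps away from unanimous support \citep{Farkas1979}. \citet{SMR2026} carry both properties over to social ranking. Their solution $R^{B1}$ gives $k-1$ points for each coalition in the $k$-th-worst class. They characterize it by \textit{equi-size consistency} (ECON), \textit{closeness to unanimity} (CU), and three further axioms. CU asks that two individuals be compared by their \textit{inversion numbers}, which count the swaps separating them from unanimous support. It is imposed only on rankings that are \textit{linear} (no two coalitions are tied) and \textit{symmetric} (the two individuals belong to equally many coalitions).

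The first restriction matters, because every merger considered by ECON creates ties. \citet[Proposition~2]{SMR2026} show that ranking by inversion numbers on the whole domain violates ECON. This leaves open whether some consistent SRS at least approximates the inversion numbers when there are ties, and whether $R^{B1}$ is the best one for the purpose. We know of no earlier quantitative bound on either question. This article answers both exactly.

In a ranking of $N$ coalitions, inversion numbers lie between $0$ and $N^2/4$. We define the error $E_l(R)$ as the worst-case amount, divided by $N^2/4$, by which an individual's inversion number exceeds that of someone whom $R$ ranks no higher. The worst case is taken over symmetric rankings with $l$ classes. Our main result (Theorem~\ref{thm:main}) finds the minimum of $E_l$ over all SRSs satisfying ECON, for every $l\geq3$. For odd $l$ it reads
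\[
\min_{R\text{ satisfies ECON}}E_l(R)=16^{-1/(l-1)}.
\]
The lower bound assumes no neutrality, monotonicity, continuity, or transitivity. It is attained by a new SRS, the \textit{two-sided geometric rule}, whose scores for five classes are $0,\ 1-1/\sqrt2,\ 1/2,\ 1/\sqrt2,\ 1$. Under ECON and neutrality, optimality characterizes this rule on symmetric rankings up to tie-breaking. The Borda solution is optimal for $l=3$ and suboptimal for all $l\geq4$ (Table~\ref{tab}). For $l\geq5$ its extra error is forced by CU: no SRS satisfying ECON and CU does better (Proposition~\ref{prop:borda}).

\begin{table}[ht]
\centering
\begin{tabular}{lccccccc}
\toprule
Classes $l$ & 3 & 4 & 5 & 6 & 7 & 9 & large\\
\midrule
Least error under ECON & $1/4$ & $0.391$ & $1/2$ & $0.573$ & $0.630$ & $0.707$ & $\approx1-\frac{\ln16}{l}$\\
Error of $R^{B1}$ & $1/4$ & $0.444$ & $9/16$ & $0.640$ & $0.694$ & $0.766$ & $\approx1-\frac{2}{l}$\\
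\bottomrule
\end{tabular}
\caption{Errors on symmetric rankings. No SRS has an error above $1$.}
\label{tab}
\end{table}

We also solve two variants. In the first, the error is measured only on weak orders of all coalitions, and the number of individuals tends to infinity (Theorem~\ref{thm:complete}). In the second, linearity is kept and symmetry is dropped (Proposition~\ref{prop:linear}).

Several ideas come from other settings. Deriving scores from consistency by a separating hyperplane is the method of \citet{Smith1973} and \citet{Young1975}. The inversion number is a Mann--Whitney count, and such counts can favor one group in every stratum although the pooled groups are identical \citep{Thangavelu2007}; our lower bounds rest on extremal paradoxes of this kind. Scores for ordered categories are chosen by a different worst-case criterion in \citet{Abelson1963}, and fitted to given pairwise constraints in \citet{Caragiannis2019}. \citet{Kondratev2024} obtain one-sided geometric scores from independence axioms.

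The article proceeds as follows. Section~\ref{sec:model} gives the model and defines the error. Section~\ref{sec:prelim} reduces arbitrary rankings to a small family, and arbitrary consistent SRSs to score vectors. Section~\ref{sec:main} proves the main results. Section~\ref{sec:discussion} treats other ways of counting ties, and Section~\ref{sec:conclusion} concludes.

\section{Model}
\label{sec:model}

\subsection{Basic model}
We use the model of \citet{SMR2026}. The set $X$ of individuals is finite with $|X|\geq2$, and a \textit{coalition} is any subset of $X$. Write $[l]=\{1,\dots,l\}$. A \textit{coalitional ranking} with $l$ classes is a tuple $\rk=(m_l,\dots,m_1)$ of nonempty finite multisets of coalitions, listed from best to worst, and $m_k(S)$ is the multiplicity of $S$ in class $k$. The set of these rankings is $\mathcal R_l$. The total number of coalitions in a ranking is denoted by $N$. All counts are taken with multiplicity.

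A ranking is \textit{linear} if each class has one element. It is \textit{symmetric} for $x,y\in X$ if equally many of its coalitions contain $x$ and contain $y$. The set of rankings in $\mathcal R_l$ that are symmetric for $x,y$ is $\mathcal R_l^{x,y}$. For $\rk,\rk'\in\mathcal R_l$, the sum $\rk+\rk'$ is formed class by class. For a permutation $\rho$ of $X$, the ranking $\rk^\rho$ is obtained by replacing each coalition $S$ with $\rho(S)$.

\begin{definition}
A \textit{social ranking solution} (SRS) $R$ assigns a reflexive and complete relation $R_\succsim$ on $X$ to every coalitional ranking $\rk$. Its strict part is $P_\succsim$.
\end{definition}

A vector $w\in\mathbb R^l$ defines the scores $s^w_\succsim(x)=\sum_kw_k\sum_{S\ni x}m_k(S)$. The \textit{scoring rule} with vector $w$ ranks individuals by these scores on $\mathcal R_l$, higher scores being better. The Borda solution $R^{B1}$ has $w_k=k-1$.

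The \textit{inversion number} $i_\succsim(x)$ is the number of pairs $(S,T)$ such that $x\in S$, $x\notin T$, and $T$ lies in a strictly better class than $S$. It is the least number of adjacent swaps that bring all coalitions containing $x$ to the top, when each class may first be ordered freely. If $x$ belongs to $n_x$ coalitions, then $0\leq i_\succsim(x)\leq n_x(N-n_x)\leq N^2/4$.

\subsection{Axioms and the error}

\begin{definition}[\citealp{SMR2026}]
An SRS $R$ satisfies
\begin{itemize}
\item \textit{equi-size consistency} (ECON) if, for all $l$, all $\rk,\rk'\in\mathcal R_l$, and all $x,y$, the relations $xR_\succsim y$ and $xR_{\succsim'}y$ imply $xR_{\succsim+\succsim'}y$, and the conclusion is strict whenever one premise is;
\item \textit{neutrality} (NT) if $xR_\succsim y\Leftrightarrow\rho(x)R_{\succsim^\rho}\rho(y)$ for all $\rk,x,y,\rho$;
\item \textit{closeness to unanimity} (CU) if $xR_\succsim y\Leftrightarrow i_\succsim(x)\leq i_\succsim(y)$ whenever $\rk$ is linear and symmetric for $x,y$.
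\end{itemize}
\end{definition}

Every scoring rule satisfies ECON and NT. The next definition measures how badly the conclusion of CU fails once ties are allowed.

\begin{definition}
The \textit{gap} between $x$ and $y$ at $\rk$, and the \textit{error} of an SRS $R$, are
\[
g_\succsim(x,y)=\frac{i_\succsim(x)-i_\succsim(y)}{N^2/4},\qquad
E_l(R)=\sup\{g_\succsim(x,y)\mid x,y\in X,\ \rk\in\mathcal R_l^{x,y},\ xR_\succsim y\}.
\]
\end{definition}

Thus $0\leq E_l(R)\leq1$. On symmetric rankings, $R$ strictly prefers the individual who is closer to unanimity whenever the gap exceeds $E_l(R)$.

\begin{example}
\label{ex}
Let $\tau$ be the transposition of two individuals $x$ and $y$. Writing $r\cdot S$ for $r$ copies of $S$, consider
\begin{align*}
\rk&=(\mset{\{x\}},\ \mset{\{y\},\{y\},\,r\cdot\emptyset},\ \mset{\{x\}}),\\
\rk'&=(\mset{\{y\}},\ \mset{\{x\},\{x\},\,r\cdot\{x,y\}},\ \mset{\{y\}}).
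\end{align*}
Both are symmetric, and both have $N=r+4$, $i(x)=r+2$, and $i(y)=2$. Their sum is invariant under $\tau$. If an SRS satisfying ECON strictly preferred $y$ at $\rk,\rk'$ and $x$ at $\rk^\tau,\rk'^\tau$, it would strictly prefer each individual to the other at the sum. So it misjudges one of these four rankings. Taking $r=4$ gives $E_3(R)\geq1/4$. Letting $r$ grow shows that no bound on the ratio of inversion numbers is possible, which is why we measure differences.
\end{example}

\section{Preliminary results on the inversion number}
\label{sec:prelim}
From now on, fix $l\geq3$ and distinct $x,y\in X$, and let $\tau$ be their transposition.

\subsection{Tables and tests}
A \textit{table} is a quadruple $t=(a,b,c,e)$ of nonnegative vectors in $\mathbb R^l$ whose $4l$ entries sum to $1$ and which satisfies $\sum_ka_k=\sum_kb_k$. Each $\rk\in\mathcal R^{x,y}_l$ has a table: $Na_k$, $Nb_k$, $Nc_k$, and $Ne_k$ count the coalitions of class $k$ that contain $x$ but not $y$, $y$ but not $x$, both, and neither. Every table with positive rational entries arises in this way, so the tables of rankings are dense among all tables. Put $d=a-b$ and
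\[
g(t)=4\sum_{k<k'}\big[(a_k+c_k)(b_{k'}+e_{k'})-(b_k+c_k)(a_{k'}+e_{k'})\big].
\]
For the table of $\rk$, we have $g(t)=g_\succsim(x,y)$ and $N\,w\cdot d=s^w_\succsim(x)-s^w_\succsim(y)$. Let $D_k=d_1+\dots+d_k$, so that $D_0=D_l=0$.

\begin{lemma}
\label{lem:path}
Every table satisfies
\[
\frac{g(t)}4=\sum_{k=1}^l\Big[(a_k+b_k)\frac{D_{k-1}+D_k}2+c_kD_k+e_kD_{k-1}\Big].
\]
\end{lemma}

\begin{proof}
The summand in the definition of $g$ equals
\[
\tfrac12\big[d_k(a_{k'}+b_{k'})-(a_k+b_k)d_{k'}\big]+d_ke_{k'}-c_kd_{k'}.
\]
Sum over $k<k'$, using $\sum_{k<k'}d_k=D_{k'-1}$ for fixed $k'$ and $\sum_{k'>k}d_{k'}=-D_k$ for fixed $k$.
\end{proof}

So $g/4$ is an average height of the path $D_0,\dots,D_l$. We next show that the worst paths have a single peak, with at most one valley on each side.

\begin{definition}
A \textit{test} is a triple $\theta=(j,u,v)$ with $j\in[l-1]$ and real $u,v\geq1$, such that $u=1$ if $j=1$, and $v=1$ if $j=l-1$. For $w\in\mathbb R^l$, put
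\begin{gather*}
\sigma(\theta)=u+v-1,\qquad\phi(\theta)=u^2+v^2-1,\\
F_\theta(w)=u(w_j-w_1)+v(w_l-w_{j+1})-(w_l-w_1).
\end{gather*}
For $0<H\leq1/(2\sigma(\theta))$, let $t(\theta,H)$ be the table with
\[
b_1=(u-1)H,\quad a_j=uH,\quad b_{j+1}=vH,\quad a_l=(v-1)H,\quad c_j=e_{j+1}=\tfrac12-\sigma(\theta)H,
\]
and all other entries zero.
\end{definition}

Note that $1\leq\sigma\leq\phi\leq\sigma^2$, and that $F_\theta(w)$ is unchanged when a constant is added to all entries of $w$.

\begin{lemma}
\label{lem:tests}
\begin{enumerate}
\item[(i)] The table $t(\theta,H)$ has $g=4H-4\phi(\theta)H^2$, and $w\cdot d=HF_\theta(w)$ for every $w$.
\item[(ii)] For every table with $g>0$, there are a test $\theta$ and a number $H>0$ such that $\sigma(\theta)H\leq\sum_ka_k$, $g\leq4H-4\phi(\theta)H^2$, and $w\cdot d\leq HF_\theta(w)$ for every nondecreasing $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
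For any table and any $H>0$, let $z_k=1-D_k/H$, so that $z_0=z_l=1$. We have
\begin{align}
H-g/4&=H\sum_{k=1}^l\Big[(a_k+b_k)\frac{z_{k-1}+z_k}2+c_kz_k+e_kz_{k-1}\Big],\label{eq:A}\\
a_k+b_k&\geq|d_k|=H|z_k-z_{k-1}|,\label{eq:B}\\
w\cdot d&=H\Big[\sum_{k=1}^{l-1}(w_{k+1}-w_k)z_k-(w_l-w_1)\Big].\label{eq:C}
\end{align}
Here \eqref{eq:A} follows from Lemma~\ref{lem:path} because the entries sum to $1$, and \eqref{eq:C} is summation by parts.

Proof of (i): We have $z_k=u$ for $0<k<j$, $z_j=0$, and $z_k=v$ for $j<k<l$. Hence \eqref{eq:C} equals $HF_\theta(w)$. No class has both $a_k>0$ and $b_k>0$, so \eqref{eq:B} is an equality. The terms in $c$ and $e$ vanish, and the right-hand side of \eqref{eq:A} is
\[
\frac{H^2}2\sum_k|z_k^2-z_{k-1}^2|=\frac{H^2}2\big[(u^2-1)+u^2+v^2+(v^2-1)\big]=\phi(\theta)H^2.
\]

Proof of (ii): Let $H=\max_kD_k$. Lemma~\ref{lem:path} gives $H\geq g/4>0$, so $H=D_j$ for some $j\in[l-1]$. All $z_k$ are nonnegative, and $z_j=0$. With $u=\max_{k\leq j}z_k$ and $v=\max_{k\geq j}z_k$, the triple $\theta=(j,u,v)$ is a test. The sequence $z$ passes through the values $1,u,0,v,1$ in this order. Therefore
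\[
\sum_k|z_k-z_{k-1}|\geq2\sigma(\theta),\qquad\sum_k|z_k^2-z_{k-1}^2|\geq2\phi(\theta).
\]
By \eqref{eq:B}, the first inequality gives $2\sum_ka_k\geq2\sigma(\theta)H$. By \eqref{eq:A} and \eqref{eq:B}, the second gives $H-g/4\geq\phi(\theta)H^2$. The last claim follows from \eqref{eq:C}.
\end{proof}

The maximum of $4H-4\phi H^2$ is $1/\phi$. It is attained at $H=1/(2\phi)$, which is an admissible value because $\phi\geq\sigma$.

\subsection{From consistency to scores}
We use the following standard form of the separation argument.

\begin{lemma}
\label{lem:sep}
Let $V$ be a linear subspace of a Euclidean coordinate space. Let $K\subseteq V$ be a nonempty set of integer vectors that is closed under addition and does not contain $0$. Then some nonzero $w\in V$ satisfies $w\cdot z\leq0$ for all $z\in K$.
\end{lemma}

\begin{proof}
If $0$ were a convex combination of finitely many points of $K$, the coefficients could be chosen rational. Clearing denominators would give $0\in K$. Hence $0$ is outside the convex hull of $K$, and the separating hyperplane theorem applies in $V$.
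\end{proof}

An SRS satisfying ECON may depend on the names of individuals and on the composition of coalitions. We remove this dependence by averaging. A \textit{relabeling} is a permutation $\pi$ of $2^X$ with $\pi(S)\cap\{x,y\}=S\cap\{x,y\}$ for all $S$. It acts on rankings coalition by coalition and preserves their tables. Given $R$, call $\rk\in\mathcal R_l^{x,y}$ \textit{settled} if $yP_{\succsim'}x$ and $xP_{\succsim'^\tau}y$ for every relabeled copy $\rk'$ of $\rk$. Call it \textit{weakly settled} if this holds with $R$ in place of $P$. Let $V_l=\{w\in\mathbb R^l\mid\sum_kw_k=0\}$.

\begin{proposition}
\label{prop:scores}
Let $R$ satisfy ECON.
\begin{enumerate}
\item[(i)] If some ranking is settled, there is a nonzero $w\in V_l$ such that $w\cdot d\leq0$ for the table of every weakly settled ranking.
\item[(ii)] If $E_l(R)<1$, then some ranking is settled, and any such $w$ satisfies $F_\theta(w)\leq0$ for every test with $1/\phi(\theta)>E_l(R)$.
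\end{enumerate}
\end{proposition}

\begin{proof}
Proof of (i): The integer vector $\tilde d(\rk)=Nd\in V_l$ is additive in $\rk$. Let $K$ consist of all sums $\tilde d(\rk_1)+\dots+\tilde d(\rk_r)$ in which every ranking is weakly settled and at least one is settled. Then $K$ is nonempty and closed under addition.

Suppose that one of these sums is $0$. Apply every relabeling to each of $\rk_1,\dots,\rk_r$, and let $\rk^+$ be the sum of all the resulting rankings. In any class of $\rk^+$, the coalitions containing $x$ but not $y$ have a common multiplicity, and so do those containing $y$ but not $x$. The two multiplicities agree because $\tilde d(\rk^+)=0$. All other coalitions are fixed by $\tau$, so $\rk^+$ is invariant under $\tau$. ECON applied to the summands gives $yP_{\succsim^+}x$. Applied to their images under $\tau$, it gives $xP_{\succsim^+}y$. This contradiction shows that $0\notin K$.

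Take $w$ from Lemma~\ref{lem:sep}. If $\rk$ is weakly settled and $\rk_0$ is settled, then $r\tilde d(\rk)+\tilde d(\rk_0)\in K$ for every positive integer $r$. Hence $w\cdot\tilde d(\rk)\leq0$.

Proof of (ii): Every ranking in $\mathcal R_l^{x,y}$ with gap above $E_l(R)$ is settled, by the definition of $E_l$. Suppose that $1/\phi(\theta)>E_l(R)$, as is the case for $\theta=(1,1,1)$. The table $t(\theta,1/(2\phi(\theta)))$ has gap $1/\phi(\theta)$, so it is a limit of tables of settled rankings. Passing to the limit in (i) and using Lemma~\ref{lem:tests}(i), we obtain $F_\theta(w)\leq0$.
\end{proof}

\section{Main results}
\label{sec:main}

\subsection{The least error and its characterization}
Let $h=\lfloor(l-1)/2\rfloor$. Call $q$ \textit{admissible} if $l$ is odd and $q=2^{-1/h}$, or if $l$ is even and $2^{-1/h}<q<1$. For admissible $q$, define
\[
w^q_k=\begin{cases}1-q^{k-1}&\text{if }k\leq h+1,\\ q^{l-k}&\text{if }k\geq l-h.\end{cases}
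\]
For odd $l$, both lines give $1/2$ in the middle class. The vector $w^q$ increases strictly from $0$ to $1$.

For odd $l$, let $q_l=2^{-1/h}$. For even $l$, let $q_l$ be the solution in $(0,1)$ of
\begin{equation}
\label{eq:q}
q^h+\frac{q}{\sqrt{2+2q^2}}=1.
\end{equation}
The left-hand side is increasing, and its second term lies strictly between $q/2$ and $1/2$. So it is below $1$ at $q=2^{-1/h}$, and it exceeds $1/(2q)+q/2\geq1$ at $q=2^{-1/(h+1)}$. Thus $q_l$ is well defined and admissible. For both parities, $2^{-1/h}\leq q_l<2^{-1/(h+1)}$, and hence $q_l^2=1-(\ln16)/l+O(l^{-2})$.

\begin{definition}
The \textit{two-sided geometric rule} $R^G$ is the scoring rule with vector $w^{q_l}$ on $\mathcal R_l$ for each $l\geq3$. On rankings with at most two classes it equals $R^{B1}$.
\end{definition}

\begin{theorem}
\label{thm:main}
Let $l\geq3$.
\begin{enumerate}
\item[(i)] Every SRS $R$ satisfying ECON has $E_l(R)\geq q_l^2$. For odd $l$, this bound is $16^{-1/(l-1)}$.
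\item[(ii)] $E_l(R^G)=q_l^2$.
\item[(iii)] An SRS $R$ satisfying ECON and NT has $E_l(R)=q_l^2$ if and only if $xP^G_\succsim y$ implies $xP_\succsim y$ for all $x,y\in X$ and all $\rk\in\mathcal R_l^{x,y}$.
\end{enumerate}
\end{theorem}

The proof uses one test for each $j\in[l-1]$. For admissible $q$, the \textit{critical tests} are
\[
\theta_j=\begin{cases}
(j,1,1/q)&\text{if }j\leq h,\\
(j,u_0,u_0)\text{ with }u_0=\dfrac1{2(1-q^h)}&\text{if $l$ is even and }j=h+1,\\
(j,1/q,1)&\text{if }j\geq l-h.
\end{cases}
\]
Substitution shows that $F_{\theta_j}(w^q)=0$ for all $j$. The next lemma says that these tests are the worst ones for $w^q$. The one after it says that they determine $w^q$.

\begin{lemma}
\label{lem:extremal}
Let $q$ be admissible. If a test $\theta=(j,u,v)$ has $F_\theta(w^q)\geq0$, then $\sigma(\theta)\geq\sigma(\theta_j)$ and $\phi(\theta)\geq\phi(\theta_j)$.
\end{lemma}

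\begin{proof}
Suppose that $j\leq h$. Let $A=w^q_j=1-q^{j-1}$ and $B=1-w^q_{j+1}=q^j\geq1/2$. Then
\[
\frac AB=\frac1B-\frac1q\leq2-\frac1q\leq q.
\]
The inequality $F_\theta(w^q)\geq F_{\theta_j}(w^q)$ reads $A(u-1)+B(v-1/q)\geq0$. Since $u\geq1$, it follows that $q(u-1)+(v-1/q)\geq0$. This gives $u+v\geq1+1/q$, which is the first claim. By convexity of the square, it also gives
\[
\phi(\theta)-\phi(\theta_j)\geq2(u-1)+\frac2q\Big(v-\frac1q\Big)\geq0.
\]
The case $j\geq l-h$ is the same with $u$ and $v$ exchanged, because $w^q_{l+1-k}=1-w^q_k$. In the remaining case, the hypothesis reads $u+v\geq2u_0$, and this implies $u^2+v^2\geq2u_0^2$.
\end{proof}

\begin{lemma}
\label{lem:rigid}
Let $q$ be admissible, and let $w\in\mathbb R^l$ satisfy $F_{\theta_j}(w)\leq0$ for all $j$.
\begin{enumerate}
\item[(i)] There are real $\alpha,\beta$ with $w_k=\alpha+\beta w_k^q$ for all $k$.
\item[(ii)] If also $F_{(1,1,v)}(w)\leq0$ for all $v$ in a neighborhood of $1/q$, then $w$ is constant.
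\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $w_1=0$. Put $\beta=w_l$. The hypotheses give
\begin{equation}
\label{eq:chains}
\beta-w_{j+1}\leq q(\beta-w_j)\quad(j\leq h),\qquad w_j\leq qw_{j+1}\quad(j\geq l-h).
\end{equation}
Chaining these inequalities yields the first two of
\[
\beta-w_{h+1}\leq q^h\beta,\qquad w_{l-h}\leq q^h\beta,\qquad w_{h+1}+\beta-w_{l-h}\leq2(1-q^h)\beta.
\]
The third is $F_{\theta_{h+1}}(w)\leq0$ for even $l$, and it is the identity $\beta=\beta$ for odd $l$. The three add up to $2\beta\leq2\beta$. So all three are equalities, and hence so is every inequality in \eqref{eq:chains}. This means that $w=\beta w^q$, proving (i).

For (ii), we have $F_{(1,1,v)}(w)=\beta(qv-1)$. This is nonpositive on both sides of $v=1/q$ only if $\beta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q=q_l$. All critical tests have $\phi(\theta_j)=q^{-2}$. For the middle test this follows from \eqref{eq:q}, which says that $u_0=\sqrt{2+2q^2}/(2q)$.

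Proof of (i): Suppose that $E_l(R)<q^2$. By Proposition~\ref{prop:scores}, some nonzero $w\in V_l$ has $F_\theta(w)\leq0$ for all critical tests and for all tests $(1,1,v)$ with $v$ near $1/q$. By Lemma~\ref{lem:rigid}(ii), $w$ is constant. This is impossible for a nonzero vector with sum zero.

Proof of (ii): Let $\rk\in\mathcal R_l^{x,y}$ have $xR^G_\succsim y$ and gap $g>0$. Then $w^q\cdot d\geq0$. Lemma~\ref{lem:tests}(ii) provides a test with $F_\theta(w^q)\geq0$ and $g\leq1/\phi(\theta)$. By Lemma~\ref{lem:extremal}, $g\leq q^2$. Together with (i), this proves (ii).

Proof of (iii): If the stated implication holds, then $xR_\succsim y$ implies $xR^G_\succsim y$ on symmetric rankings. Hence $E_l(R)\leq E_l(R^G)$, and equality follows from (i) and (ii). Conversely, suppose that $E_l(R)=q^2$. We proceed in two steps.

Step~1. Let $\mathcal S$ be the set of coalitions containing $x$ but not $y$. To each $\rk\in\mathcal R_l^{x,y}$ associate the vector $\delta(\rk)\in\mathbb Z^{[l]\times\mathcal S}$ with entries $m_k(S)-m_k(\tau(S))$. These entries sum to zero. The set
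\[
K=\{\delta(\rk)\mid\rk\in\mathcal R_l^{x,y},\ yP_\succsim x\}
\]
is nonempty because $E_l(R)<1$, and it is closed under addition by ECON. If $\delta(\rk)=0$, then $\rk^\tau=\rk$, so NT makes $x$ and $y$ indifferent. Thus $0\notin K$. Lemma~\ref{lem:sep} gives a nonzero vector $f$ with sum zero such that $f\cdot z\leq0$ on $K$. If $yR_\succsim x$ and $z\in K$, then ECON gives $r\delta(\rk)+z\in K$ for every positive integer $r$. Therefore
\begin{equation}
\label{eq:f}
yR_\succsim x\ \Longrightarrow\ f\cdot\delta(\rk)\leq0\qquad(\rk\in\mathcal R_l^{x,y}).
\end{equation}

Step~2. Choose any $S_1,\dots,S_l\in\mathcal S$, and put $w_k=f(k,S_k)$. Every positive rational table belongs to a ranking whose class $k$ uses only the coalitions $S_k$, $\tau(S_k)$, $X$, and $\emptyset$. For this ranking, $f\cdot\delta=N\,w\cdot d$. By \eqref{eq:f} and density, $w\cdot d\leq0$ for every table with $g>q^2$. Hence $F_\theta(w)\leq0$ whenever $\phi(\theta)<q^{-2}$. Each critical test is a limit of such tests, so Lemma~\ref{lem:rigid}(i) gives $w_k=\alpha+\beta w^q_k$. The test $(1,1,1)$ gives $\beta(q-1)\leq0$, that is, $\beta\geq0$.

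Replacing a single $S_k$ leaves at least two entries of $w$ unchanged. Since $w^q$ is strictly increasing, it leaves $\alpha$ and $\beta$ unchanged as well. Thus $f(k,S)=\alpha+\beta w^q_k$ for all $k$ and $S$, and $\beta>0$ because $f$ is not constant. Consequently $f\cdot\delta(\rk)=\beta\big(s^{w^q}_\succsim(x)-s^{w^q}_\succsim(y)\big)$. If $xP^G_\succsim y$, this is positive, and \eqref{eq:f} gives $xP_\succsim y$.
\end{proof}

For $l=3$, the optimal scores are $0,1/2,1$. So Theorem~\ref{thm:main}(iii) characterizes the Borda solution on symmetric three-class rankings, up to tie-breaking. With more classes the two rules differ.

\begin{proposition}
\label{prop:borda}
For $l\geq3$, we have $E_l(R^{B1})=\left(\frac{l-2}{l-1}\right)^2$. This is strictly greater than $q_l^2$ for $l\geq4$. For $l\geq5$, every SRS $R$ satisfying ECON and CU has $E_l(R)\geq E_l(R^{B1})$.
\end{proposition}

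\begin{proof}
Let $\kappa=(l-2)/(l-1)$ and $w^B_k=k-1$. Then
\[
F_{(j,u,v)}(w^B)=(u-1)(j-1)+(v-1)(l-1-j)-1.
\]
Suppose that this is nonnegative. If $j=1$ or $j=l-1$, then $\max\{u,v\}\geq1/\kappa$, so $\phi\geq\kappa^{-2}$. Otherwise $(u-1)+(v-1)\geq1/(l-3)$, so $\phi\geq1+2/(l-3)\geq\kappa^{-2}$. Lemma~\ref{lem:tests}(ii) now gives $E_l(R^{B1})\leq\kappa^2$. For $v>1/\kappa$, the table $t((1,1,v),1/(2v^2))$ has $w^B\cdot d>0$ and $g=v^{-2}$. By density, $E_l(R^{B1})=\kappa^2$.

Bernoulli's inequality gives $\kappa^h\geq1-h/(l-1)$, strictly if $h\geq2$. For odd $l\geq5$, it follows that $\kappa^h>1/2$. For even $l$, we have $\kappa/2=h/(l-1)$, so the left-hand side of \eqref{eq:q} exceeds $1$ at $\kappa$. In both cases $\kappa>q_l$.

Finally, let $l\geq5$, and suppose that $R$ satisfies ECON and CU with $E_l(R)<\kappa^2$. Take $w$ from Proposition~\ref{prop:scores}. For $j,k\in[l-1]$ with $k\geq j+2$, consider the linear ranking with $\{x\}$ in classes $j$ and $k+1$, $\{y\}$ in classes $j+1$ and $k$, and $X$ elsewhere. Its gap is zero by Lemma~\ref{lem:path}. By CU, this ranking and its image under $\tau$ are both weakly settled. Hence $w\cdot d=0$, that is, $w_{j+1}-w_j=w_{k+1}-w_k$. The pairs $(j,k)=(1,3),\dots,(1,l-1)$ and $(2,4)$ show that all increments of $w$ equal one number $\beta\neq0$. Then $F_{(1,1,v)}(w)=\beta(l-1)(\kappa v-1)$ takes both signs near $v=1/\kappa$. This contradicts Proposition~\ref{prop:scores}(ii).
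\end{proof}

\subsection{Rankings of all coalitions}
Much of the literature considers weak orders on the set of all coalitions. Call a ranking \textit{complete} if each coalition occurs in it exactly once. A complete ranking is symmetric for every pair, and each of $a,b,c,e$ sums to $1/4$ in its table. By Lemma~\ref{lem:tests}(ii), its gap is at most $3/4$.

Define $E^c_l(R)$ as $E_l(R)$, but with the supremum over complete rankings only. ECON is still imposed on all rankings, since a sum of complete rankings is never complete. For odd $l$, let $p_l=q_l=4^{-1/(l-1)}$. For even $l$, let $p_l$ be the admissible solution of
\begin{equation}
\label{eq:p}
p^{-2h}+4p^{-h}=8p+4.
\end{equation}
There is exactly one, because the left side minus the right side is decreasing, positive at $2^{-1/h}$, and negative at $1$.

\begin{theorem}
\label{thm:complete}
Fix $l\geq3$. As $|X|\to\infty$, the infimum of $E^c_l(R)$ over SRSs satisfying ECON tends to $p_l-1/4$. The scoring rule with vector $w^{p_l}$ has $E^c_l\leq p_l-1/4$ for every $X$ with $2^{|X|}\geq l$.
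\end{theorem}

\begin{proof}
Write $p=p_l$ and use the critical tests for $p$. For any test, let $\Gamma(\theta)=1/\sigma-\phi/(4\sigma^2)$. This is the gap of the table $t(\theta,1/(4\sigma))$, in which each of $a,b,c,e$ sums to $1/4$.

Step~1. Every critical test has $\Gamma=p-1/4$ and $\phi\leq2\sigma$. Except for the middle test, this holds because $\sigma=1/p\leq2$ and $\phi=\sigma^2$. For the middle test, put $r=1/\sigma=p^{-h}-1$. Then $\phi/\sigma^2=(1+2r-r^2)/2$, so $\Gamma=(r^2+6r-1)/8$. Equation~\eqref{eq:p} says that $r^2+6r+1=8p$, whence $\Gamma=p-1/4$. Since $p\geq1/2$, we also get $r^2+6r\geq3$. This implies $r^2+2r\geq1$, which is equivalent to $\phi\leq2\sigma$.

Step~2. Consider a complete ranking with $w^p\cdot d\geq0$ and $g>0$. By Lemmas~\ref{lem:tests}(ii) and~\ref{lem:extremal}, there are $j$ and $0<H\leq1/(4\sigma(\theta_j))$ with $g\leq4H-4\phi(\theta_j)H^2$. As $\phi(\theta_j)\leq2\sigma(\theta_j)$, this bound increases with $H$ on the stated range. So $g\leq\Gamma(\theta_j)=p-1/4$.

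Step~3. Suppose that $\varepsilon<p-1/4$ and that, for infinitely many $n=|X|$, some SRS satisfying ECON has $E^c_l\leq\varepsilon$. Relabelings and $\tau$ preserve completeness, so every complete ranking with gap above $\varepsilon$ is settled. Any table in which each of $a,b,c,e$ sums to $1/4$ is the limit, as $n\to\infty$, of tables of complete rankings: round its entries to positive multiples of $2^{-n}$ with the same four sums. In particular, settled rankings exist for large $n$.

Proposition~\ref{prop:scores}(i) now gives a unit vector in $V_l$ for each such $n$. A subsequence converges to a unit vector $w\in V_l$. Passing to the limit along it, we obtain $F_\theta(w)\leq0$ for every test with $\Gamma(\theta)>\varepsilon$. These include the critical tests and the tests $(1,1,v)$ with $v$ near $1/p$. This contradicts Lemma~\ref{lem:rigid}(ii).
\end{proof}

Thus, for odd $l$, the same rule $R^G$ is asymptotically optimal on complete rankings. As $l$ grows, the least error again approaches the trivial bound, which is now $3/4$.

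\subsection{Role of the symmetry condition}
CU could also be extended by keeping linearity and dropping symmetry. In that case, the best consistent SRS is the Borda rule with centered scores.

\begin{proposition}
\label{prop:linear}
For every SRS $R$ satisfying ECON, there are $x,y\in X$ and a linear $\rk\in\mathcal R_l$ with $xR_\succsim y$ and $i_\succsim(x)-i_\succsim(y)\geq\lfloor l^2/8\rfloor$. For the scoring rule with $w_k=k-(l+1)/2$, no such difference exceeds $\lfloor l^2/8\rfloor$. For $R^{B1}$, the difference can reach the trivial bound $\lfloor l^2/4\rfloor$.
\end{proposition}

\begin{proof}
For $A\subseteq[l]$ of size $\lfloor l/2\rfloor$, count the pairs $k<k'$ with $k\in A$ and $k'\notin A$. An adjacent swap changes this count by at most one, so it takes every value from $0$ to $\lfloor l^2/4\rfloor$. Choose $A$ with count $\lfloor l^2/8\rfloor$. Let $\rk$ have $\{x\}$ in the classes of $A$ and $\emptyset$ elsewhere. Let $\rk'$ have $\{y\}$ in the classes of $A$ and $\{x,y\}$ elsewhere. Both have $i(y)=0$, while
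\[
i_\succsim(x)=\lfloor l^2/8\rfloor,\qquad i_{\succsim'}(x)=\lfloor l^2/4\rfloor-\lfloor l^2/8\rfloor\geq\lfloor l^2/8\rfloor.
\]
Their sum is invariant under $\tau$, so the first claim follows as in Example~\ref{ex}.

If $x$ belongs to $n_x$ coalitions of a linear ranking, then $i_\succsim(x)$ is the sum of $l-k$ over their classes $k$, minus $\binom{n_x}2$. For the centered scores, this equals $n_x(l-n_x)/2-s^w_\succsim(x)$. Hence $s^w_\succsim(x)\geq s^w_\succsim(y)$ implies $i_\succsim(x)-i_\succsim(y)\leq l^2/8$. For the last claim, take $\rk$ as above with $A=[\lfloor l/2\rfloor]$.
\end{proof}

If both restrictions are dropped and $l\geq3$, no SRS satisfying ECON improves on the trivial bound $1$ for the gap. Take one ranking with $r$ copies of $\{x\}$ in class~2, $r$ copies of $\emptyset$ in class~3, and one $\emptyset$ in each other class. Take another with $r$ copies of $\{y\}$ in class~2, $r$ copies of $\{x,y\}$ in class~1, and one $\{x,y\}$ in each other class. Both have $i(y)=0$, $i(x)\geq r^2$, and $N=2r+l-2$, so their gaps tend to $1$. Their sum is invariant under $\tau$, and the argument of Example~\ref{ex} applies.

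\section{Discussion}
\label{sec:discussion}
The inversion number charges nothing for ties. One may ask whether our conclusions depend on this convention. For large $l$, they hardly do.

Following the penalty approach of \citet{Fagin2006}, fix $\lambda\in[0,1]$. Let $i^\lambda_\succsim(x)$ be $i_\succsim(x)$ plus $\lambda$ times the number of tied pairs $(S,T)$ with $x\in S$ and $x\notin T$. Define $E^\lambda_l$ by using $i^\lambda$ in place of $i$.

The value $\lambda=1/2$ has a familiar meaning. Give each coalition the number of coalitions below it minus the number above it, as in the usual Borda count for weak orders. Summing over the $n_x$ coalitions containing $x$ gives the score $s^{B3}_\succsim(x)$ of \citet{SMR2026}. Pairs of coalitions that both contain $x$ cancel, so $2i_\succsim^{1/2}(x)=n_x(N-n_x)-s^{B3}_\succsim(x)$. Thus $E_l^{1/2}$ measures how far an SRS departs from the usual Borda count on symmetric rankings.

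\begin{proposition}
\label{prop:lambda}
Let $l\geq3$ and $\lambda\in[0,1]$. Every SRS $R$ satisfying ECON has $E^\lambda_l(R)\geq2q_l-1$, and $E^\lambda_l(R^G)\leq q_l^2$.
\end{proposition}

\begin{proof}
The penalty adds $\lambda\sum_kd_k(e_k-c_k)$ to the formula in Lemma~\ref{lem:path}. The coefficients of $c_k$ and $e_k$ become convex combinations of $D_{k-1}$ and $D_k$. The proof of Lemma~\ref{lem:tests}(ii) uses only that these coefficients are at most $\max_kD_k$. So the upper bound follows as in Theorem~\ref{thm:main}(ii).

The table $t(\theta,1/(2\sigma))$ has $c=e=0$, so its gap is $2/\sigma-\phi/\sigma^2$ for every $\lambda$. Let $q=q_l$. For a critical test, $\sigma\leq\phi=q^{-2}\leq\sigma^2$, and so $r=1/\sigma$ lies in $[q^2,q]$. The gap $2r-r^2/q^2$ decreases on this interval and is therefore at least $2q-1$. Suppose that $E^\lambda_l(R)<2q-1$. Then these tables, for the critical tests and for $(1,1,v)$ with $v$ near $1/q$, are limits of tables of settled rankings. Proposition~\ref{prop:scores}(i) and Lemma~\ref{lem:rigid}(ii) give a contradiction as before.
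\end{proof}

The two bounds differ by $(1-q_l)^2=O(l^{-2})$. Hence, for every $\lambda\in[0,1]$, the infimum of the error under ECON is $1-(\ln16)/l+O(l^{-2})$, and $R^G$ attains it to that precision.

\section{Conclusion}
\label{sec:conclusion}
The Borda solution reconciles equi-size consistency with closeness to unanimity on linear and symmetric rankings. We have determined the least worst-case loss when either restriction is removed. With ties, the loss approaches the trivial bound as the number of classes grows. Equally spaced scores minimize it for three classes, and two-sided geometric scores do strictly better from four classes on.

Two questions remain open. The first is the exact least error for $\lambda=1/2$, which Proposition~\ref{prop:lambda} determines only up to $O(l^{-2})$. The second is whether the bounds persist when coalitions may never be repeated, so that consistency applies only to rankings of disjoint families of coalitions.

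\end{document}
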